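# Realizing Large-Scale Passive Networks with Components of Finite Quality Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Convex methods for linear circuit design return the admittance matrix of a reciprocal passive network and leave its construction to classical synthesis, which relies on lossless components. This paper asks how much of the passive set survives when every component has quality factor at most $Q$. The setting is one frequency, $m$ ports with a common ground, two-terminal components only, and any finite number of internal nodes. Let $\rho$ be the radius of the largest ball of symmetric scattering matrices, centered at zero, that can all be realized. It is proved that $\rho$ has exact order $m^{-1/\sqrt{1+Q^2}}$ for every fixed $Q>\sqrt3$, and equals $m^{-1/2}$ up to logarithmic factors for every fixed $0<Q\le\sqrt3$. For a fixed radius $0<r<1$, the least sufficient quality factor is $(1+o(1))\ln m/\ln(1/r)$, whereas entry-by-entry synthesis needs order $\sqrt m$. The networks attaining these bounds may be very large.

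## I. INTRODUCTION

Many design problems in circuits and electromagnetics reduce to choosing the termination of a linear multiport. Lavaei, Babakhani, Hajimiri and Doyle [1] showed that this choice becomes convex when the termination may be any reciprocal passive network. They regard the number of components as the price of convexity. There is a second price: real inductors and capacitors dissipate power, and their losses accumulate as more ports are coupled. The present paper determines this price when the topology and the number of components are free.

Synthesis at one frequency is understood when the quality factor is unrestricted. Milton and Seppecher [2] realize every reciprocal passive matrix without transformers, using lossless inductors. Rote [3] characterizes the responses of networks whose branches have positive, but arbitrarily small, loss. Prescribed quality factors have been studied for two-port matching networks [4], [5]. For many ports, lossy terminations with specific topologies have been optimized numerically, and full interconnection is then not always best [6]. These works do not give the limit over all topologies as a function of the number of ports.

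Let $\sigma=1/\sqrt{1+Q^2}$. For grounded networks of two-terminal components at one frequency, the realizable radius $\rho(m,Q)$ is shown to behave as follows:

- For fixed $Q>\sqrt3$, it lies within constant factors of $m^{-\sigma}$.
- For fixed $0<Q\le\sqrt3$, it lies between constant multiples of $m^{-1/2}$ and $m^{-1/2}\ln^{3/2}(em)$.
- If $m\to\infty$ and $(\ln m)/Q\to\mu\in(0,\infty)$, it tends to $e^{-\mu}$.

Several ingredients have antecedents. The construction stores a vector as a linear function on Gaussian space. Such an encoding underlies recent quantum circuits whose depth is logarithmic in the dimension [7], [8]. Those results suggest that $Q$ of order $\ln m$ might suffice, but they give neither the exponent nor a bound for arbitrary networks. The twisted line used below is modeled on Michell's spiral truss [9]. The impossibility proofs start from the sector inequality of Liskevich and Perelmuter [10], and their test functions are inspired by the quasi-linear maps of Kalton and Peck [11].

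Section II formulates the problem, and Section III contains the results. Section IV compares them with entry-by-entry synthesis. The lemmas are proved in the appendix.

## II. MOTIVATION AND PROBLEM FORMULATION

Problem 2 of [1] searches over all complex symmetric matrices $Y$ with $\mathrm{Re}\,Y\succeq0$, after which a network with admittance $Y$ has to be built. A component of quality factor at most $Q>0$ has its admittance in the sector
$$\Sigma=\{y\in\mathbb C:\ |\mathrm{Im}\,y|\le Q\,\mathrm{Re}\,y\}.$$
This sector is generated by $\sigma\pm ic$, where $c=\sqrt{1-\sigma^2}=Q\sigma$.

A *$Q$-network* is a finite graph consisting of a ground, $m$ terminals and some internal nodes, with all branch admittances in $\Sigma$. Port $k$ is formed by terminal $k$ and the ground. Internal nodes with no path to a terminal or the ground are discarded. Every nonzero branch has positive conductance, so the admittance matrix $Y$ is well defined. The scattering matrix is $S=(I-Y)(I+Y)^{-1}$.

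Let $\mathcal Y(m,Q)$ be the set of these admittance matrices. Scaling and parallel connection show that it is a convex cone. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

*Problem 1:* Find the supremum $\rho(m,Q)$ of the numbers $r\in[0,1)$ such that every complex symmetric $S$ with $\|S\|\le r$ is the scattering matrix of a $Q$-network.

Thus $\rho$ is the uniform attenuation that must be accepted in order to build every reciprocal passive design. It is nonincreasing in $m$, because grounding a terminal deletes a row and a column of $Y$ (see Lemma 1 below).

## III. MAIN RESULTS

### A. Pairwise synthesis

Let $\mathcal B(y,R)=\{Y=Y^\top:\|Y-yI\|\le R\}$. Let $\beta$ be the supremum of the numbers $b$ with $\mathcal B(1,b)\subset\mathcal Y(m,Q)$.

*Lemma 1:*

i) The symmetric scattering matrices of norm at most $r<1$ correspond to the admittances in $\mathcal B\big(\frac{1+r^2}{1-r^2},\frac{2r}{1-r^2}\big)$. Hence $\beta=2\rho/(1+\rho^2)$.

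ii) If every point of $\mathcal B(y,R)$ is within distance $R'<R$ of the closure of $\mathcal Y(m,Q)$, then
$$\beta\ge\frac{R-R'}{\mathrm{Re}\,y+|\mathrm{Im}\,y|/Q}.$$

*Lemma 2:* There is a constant $A=A(Q)$, bounded for $Q\ge1$, such that $\begin{bmatrix}a&w\\w&a\end{bmatrix}\in\mathcal Y(2,Q)$ whenever $a\ge A|w|$. For imaginary $w$, it suffices that $a\ge\alpha|w|$, where $\alpha=(2+A)/Q$.

Given a symmetric $B$ with $\|B\|\le1$, realize each off-diagonal entry by Lemma 2. This contributes at most $A\sqrt m$ to each diagonal entry. Shunts from $\Sigma$ then complete the matrix to $(A\sqrt m+1+1/Q)I+B$. Therefore
$$\beta\ge(A\sqrt m+1+1/Q)^{-1}.\tag{1}$$

### B. Synthesis through a Gaussian core

*Theorem 1:* For every $Q>0$ there is $C_Q$ such that, for all $m$,
$$\rho(m,Q)\ge C_Q^{-1}\max\{m^{-\sigma},m^{-1/2}\}.$$
Moreover, $\rho(m,Q)\ge(1-o(1))m^{-\sigma}$ as $Q\to\infty$, uniformly in $m$.

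The idea is that a set of nodes indexed by Gaussian vectors can imitate arbitrary ideal transformers. Each port is connected to this set through a line of impedance ratio $2m$, and these lines account for the factor $m^{-\sigma}$.

*Proof:* The bound $m^{-1/2}$ follows from (1). The rest takes six steps.

**Step 1: Continuous layers.** A *layer* is a copy of $(\mathbb R^2)^m$ with the standard Gaussian measure $\gamma$. Its nodes are $g=(g_1,\dots,g_m)$, and its voltage is a function in $L^2(\gamma)$. The network below has finitely many layers, joined by integrals of two-terminal $Q$-networks. Its nodal admittance operator is bounded. The internal block is coercive, meaning that its Hermitian part is at least a positive multiple of the identity.

The admittance matrix of such a network lies in the closure of $\mathcal Y(m,Q)$. To see this, partition every layer into finitely many cells and merge the nodes of each cell. The connections between cells lie in the closure of $\mathcal Y(2,Q)$, so the finite network has admittance in the closure of $\mathcal Y(m,Q)$. Its equations are the Galerkin restriction to piecewise constant voltages. Galerkin solutions of a bounded coercive problem converge along increasing subspaces with dense union (Céa's lemma), and so the admittance matrices converge.

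**Step 2: The network.** Set
$$\ell=\tfrac12\ln(2m),\qquad T=e^{-\sigma\ell},\qquad h=\ell/N,$$
so that $T^2=(2m)^{-\sigma}$. Let $R_k(\phi)$ rotate $g_k$ by the angle $\phi$, and let $X_k$ exchange the two coordinates of $g_k$.

Let $\psi:\mathbb R^2\to\mathbb R^2$ be a positive multiple of the identity on a large centered disc and zero outside, normalized by $\mathbb E\psi_1^2=1$. Then
$$\psi(g_k)=\sqrt{1-\eta^2}\,g_k+\eta\,\psi^\perp(g_k).$$
The $2m$ components of the $\psi^\perp(g_k)$ are orthonormal and orthogonal to all linear functions. Enlarging the disc makes $\eta$ arbitrarily small. Put $a=\sqrt2\,\alpha\sup|\psi_1|$.

One layer is called the *core*. Terminal $k$ has a *feeder* with layers $0,\dots,N$, of which layer $N$ is the core. Its connections have the following densities with respect to $\gamma$:

- Node $g$ of layer $n$ is joined to the nodes $R_k(\pm ch)g$ of layer $n+1$ by the admittances $(\sigma\pm ic)e^{2nh}/(2h)$.
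- Terminal $k$ is joined to node $g$ of layer $0$ by $\begin{bmatrix}a&i\sqrt2\psi_1(g_k)\\ i\sqrt2\psi_1(g_k)&a\end{bmatrix}$.
- The nodes $g$ and $X_kg$ of layer $0$ are joined by $\frac12\begin{bmatrix}\alpha&-i\\-i&\alpha\end{bmatrix}$.

The last two are supplied by Lemma 2. From now on, core voltages are multiplied by $e^\ell$ and core currents by $e^{-\ell}$.

In these units the core carries a load. It is specified by $\lambda>0$ and a symmetric $2m\times2m$ matrix $L$ satisfying
$$\pm\,\mathrm{Im}\,L\preceq Q(\mathrm{Re}\,L-\lambda I).\tag{2}$$
By (2), $L=\lambda I+(\sigma+ic)B_++(\sigma-ic)B_-$ with real matrices $0\preceq B_\pm\preceq bI$, for some $b>0$. Attach a shunt of density $\lambda$ to the core. For each sign, let $(g,g')$ be jointly Gaussian standard vectors with cross-covariance $I-B_\pm/b$. Join $g$ to $g'$ with density $(\sigma\pm ic)b/2$ with respect to their joint law. These branches act by
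$$u\mapsto(\sigma\pm ic)\,b\,\big(u-\mathbb E[u(g')\mid g]\big).$$
Hence the load maps $w^\top g$ to $(Lw)^\top g$, and its Hermitian part is at least $\lambda$ on all of $L^2(\gamma)$. Every layer is linked to the core by positive conductances along measure-preserving maps, which gives the coercivity used in Step 1.

**Step 3: The line.** Consider feeder $k$ and voltages satisfying $u\circ R_k(\phi)=e^{i\phi}u$. The currents entering and leaving the section between layers $n$ and $n+1$ are
$$J_n=\frac{e^{2nh}}h\big[\sigma u_n-(\sigma\cos ch-c\sin ch)u_{n+1}\big],$$
$$J_{n+1}=\frac{e^{2nh}}h\big[(\sigma\cos ch+c\sin ch)u_n-\sigma u_{n+1}\big].$$
Expanding in $h$ shows that this is a consistent one-step scheme for the linear system
$$J=e^{2x}(c^2u-\sigma u'),\qquad J'=-c^2e^{2x}(u'+\sigma u),\qquad 0\le x\le\ell.$$
With $\nu=(2-\sigma^2)/\sigma$, two independent solutions are
$$u=e^{-(1+\sigma)x},\quad J=(1+\sigma)e^{2x}u,$$
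$$u=e^{(\nu-1)x},\quad J=-(1-\sigma)e^{2x}u.$$
Put $T'=e^{-\nu\ell}$. As $N\to\infty$, the admittance between layer $0$ and the core therefore tends to
$$\begin{bmatrix}\delta+\sigma&-\tau'\\-\tau&\delta-\sigma\end{bmatrix},\qquad(\delta,\tau,\tau')=\frac{(1+TT',\,2T,\,2T')}{1-TT'}.\tag{3}$$
Note that
$$TT'=(2m)^{-1/\sigma},\qquad T'/T=(2m)^{-c^2/\sigma}.\tag{4}$$

For voltages with $u\circ R_k(\phi)=e^{-i\phi}u$, the matrix (3) is transposed. For voltages independent of $g_k$, the line is a resistor of limiting conductance $2\sigma/(1-e^{-2\ell})\le4\sigma$ with a passive termination. It then presents to the core a normalized admittance of modulus at most $2\sigma/m$.

**Step 4: Eliminating the internal nodes.** The spaces $\{w^\top g_k\}$ and $\{w^\top\psi(g_k)\}$, $w\in\mathbb C^2$, are invariant under $R_k$ and $X_k$, with the same action on $w$. Define
$$\zeta=\tfrac1{\sqrt2}(1,i)^\top,\qquad W=\tau\zeta\zeta^*+\tau'\bar\zeta\zeta^\top,$$
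$$\Gamma=\delta+\sigma+a+\alpha,\qquad H=\begin{bmatrix}\Gamma&-i\\-i&\Gamma\end{bmatrix}.$$
On either space, feeder $k$ has diagonal blocks $H$ at layer $0$ and $(\delta-\sigma)I$ at the core. Its block from layer $0$ to the core is $-W$. Eliminating layer $0$ gives three quantities:

- Terminal $k$ has self-admittance $y_0=a+2\Gamma/(\Gamma^2+1)$.
- It is coupled to the core through the function $\xi^\top\psi(g_k)$, where $\xi=i\sqrt2\,WH^{-1}e_1$.
- With the terminals grounded, the feeders together act on linear functions of the core by $I_m\otimes K$, where $K=(\delta-\sigma+y_c)I-WH^{-1}W^\top$. The scalar $y_c$ comes from the other $m-1$ feeders and satisfies $|y_c|\le2\sigma$.

By (3) and (4), $\delta\le3$, $\|W\|\le4$ and $\Gamma\ge1$. Consequently
$$\|K\|\le21,\qquad 6\ge\|\xi\|\ge|\zeta^*\xi|=\frac{\tau(\Gamma+1)}{\Gamma^2+1}\ge\frac{2T}\Gamma.\tag{5}$$

The total operator on the core is complex symmetric and preserves the linear functions, so it also preserves their orthogonal complement. The feeders are passive, so its inverse has norm at most $1/\lambda$. Eliminate the core, splitting $\psi$ into its two orthogonal parts, and let $N\to\infty$. It follows that
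$$Y_L=y_0I-\Xi^\top(I_m\otimes K+L)^{-1}\Xi,\qquad \Xi=I_m\otimes\xi,\tag{6}$$
is within distance $2\eta^2\|\xi\|^2/\lambda$ of the closure of $\mathcal Y(m,Q)$.

**Step 5: Fixed $Q$.** Take $\lambda=1$ and $L=\Lambda(I+B)^{-1}-I_m\otimes K$, where $B$ is symmetric and $\|B\|\le b_0$. By (5), condition (2) holds for a small $b_0$ and a large $\Lambda$ depending only on $Q$. Since $\Xi/\|\xi\|$ is an isometry, the matrices (6) fill the ball
$$\mathcal B\big(y_0-\xi^\top\xi/\Lambda,\ b_0\|\xi\|^2/\Lambda\big).$$
Fix $\psi$ so that $2\eta^2\le b_0/(2\Lambda)$. Then $a$, $\Gamma$ and $y_0$ are bounded in terms of $Q$. Lemma 1 and (5) give $\rho\ge C_Q^{-1}m^{-\sigma}$.

**Step 6: Large $Q$.** Fix $0<r<1$ and $\psi$, and let $Q\to\infty$. Then $\sigma,\alpha,a\to0$. By (4), uniformly in $m$,
$$y_0\to1,\qquad \xi/T\to2i\zeta,\qquad K-(I-2T^2\zeta\zeta^\top)\to0.\tag{7}$$
Let $Z=I_m\otimes\zeta$, so that $Z^*Z=I$ and $Z^\top Z=0$. For a symmetric $m\times m$ matrix $B$ with $\|B\|\le r$, put
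$$S_L=\bar ZBZ^*,\qquad L=(I-S_L)(I+S_L)^{-1}.$$
For large $Q$, (2) holds with $\lambda=(1-r)/4$. Also $Z^\top(I+L)^{-1}Z=B/2$. Substituting the limits (7) in (6) gives
$$I+4T^2Z^\top(I+L-2T^2ZZ^\top)^{-1}Z=(I+T^2B)(I-T^2B)^{-1}.$$
Since the inverse in (6) has norm at most $1/\lambda$, the error of this substitution is $(y_0-1)I+o(T^2)$.

The matrices on the right are exactly those whose scattering matrix is symmetric with norm at most $\varrho=rT^2$. Lemma 1 thus gives $\beta\ge(1-\epsilon)\,2\varrho/(1+\varrho^2)$, where $\epsilon$ is arbitrarily small if $\eta$ is small and then $Q$ is large. As $\varrho\le r<1$, it follows that $\rho\ge(1-O_r(\epsilon))\,r\,(2m)^{-\sigma}$. Finally, $r$ may be taken arbitrarily close to $1$. ∎

### C. Limits for a fixed quality factor

A bound valid for all topologies will be obtained from Tellegen's theorem with nonlinear test functions. Apply several excitations to a $Q$-network, so that each node carries a vector of voltages. Let $v^{(k)}$ and $J^{(k)}$ be the voltage and current vectors at terminal $k$. On each branch $e$, interpolate linearly between the end voltages by $v(s)$, $0\le s\le1$, and let a dot denote $d/ds$. Branches with $\dot v=0$ are ignored.

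For every Lipschitz map $F$ with $F(0)=0$, Kirchhoff's current law gives
$$\sum_k (J^{(k)})^\top F(v^{(k)})=\sum_ey_e\int_0^1\dot v^\top\dot F\,ds.\tag{8}$$
Write $\langle u,w\rangle=u^\top\bar w$ and $[\![f]\!]=\sum_e|y_e|\int_0^1f\,ds$. Statements about derivatives hold for almost every $s$. Define
$$q=\frac2{1+\sigma},\qquad q'=\frac2{1-\sigma},\qquad\varphi_p(z)=z\max(1,|z|)^{p-2}.$$
On vectors, $\varphi_p$ acts coordinatewise.

*Lemma 3:*

i) Let $p\in\{q,q'\}$ and $y\in\Sigma$. Along a Lipschitz path $z(s)$ in $\mathbb C$, $\mathrm{Re}(y\langle\dot z,\dot\varphi_p\rangle)\ge0$. Moreover, $\dot\varphi_p=\dot z$ where $|z|\le1$.

ii) Let $\Phi$ be locally Lipschitz. Assume that $\mathcal N(x)=\langle x,\Phi(x)\rangle$ is positive for $x\ne0$, and that $\mathcal N(\lambda x)\ge\lambda\mathcal N(x)$ for $\lambda\ge1$. Given $\kappa>0$, define $t=t(v)>0$ by $\mathcal N(v/t)=\kappa$, and put $x=v/t$. Then $F(v)=t\Phi(x)$, $F(0)=0$, is Lipschitz, and
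$$\langle v,F\rangle=\kappa t^2,\qquad\langle\dot v,\dot F\rangle=\kappa\dot t^2+t^2\langle\dot x,\dot\Phi\rangle.$$

*Lemma 4:* There is an absolute constant $C_0$ and, for each $n$, a real orthogonal $n\times n$ matrix $U$ with the following property. For $1\le M\le n$, every submatrix with at most $M$ rows and $M$ columns has norm at most $C_0\sqrt{M\ln(en/M)/n}$.

For $m=2n$, the hard instance is
$$G=\begin{bmatrix}0&U^\top\\U&0\end{bmatrix}.$$
It is symmetric, has zero diagonal, and satisfies $G^2=I$.

*Theorem 2:* For every $Q>0$ there is $C_Q$ such that, for all $m$,
$$\rho(m,Q)\le C_Q\begin{cases}m^{-\sigma},&Q>\sqrt3,\\ m^{-1/2}\ln^{3/2}(em),&Q\le\sqrt3.\end{cases}$$

*Proof:* By monotonicity, $m$ may be assumed even. Suppose that $Y=I-bG\in\mathcal Y(m,Q)$ with $b>0$. By Lemma 1 it suffices to bound $b$. Use the excitations $v^{(k)}=e_k\in\mathbb C^m$.

Let $\kappa_j=2^j$ and $2^d\le m<2^{d+1}$. By Lemma 4 and $\|G\|=1$, for $0\le j\le d$ every submatrix of $G$ with at most $100\kappa_j$ rows and columns has norm at most
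$$\varepsilon_j=C_1\sqrt{\kappa_j\ln(em/\kappa_j)/m},\tag{9}$$
where $C_1$ is absolute.

**Step 1: Energy at each scale.** For $-1\le j\le d+1$, apply Lemma 3 with $\Phi=\varphi_q$ and $\kappa=\kappa_j$. Here $\mathcal N(x)=\sum_k\min(|x_k|^2,|x_k|^q)$. Call the resulting scale $t_j$, and with $x=v/t_j$ put
$$\mathcal S_j=\{k:|v_k|<t_j\},\qquad D_j^2=\kappa_j\dot t_j^2+t_j^2\sum_{k\in\mathcal S_j}|\dot x_k|^2.$$
At the terminals, $F(e_k)=\min(1,\kappa_j^{-\sigma})e_k$. Take the real part of (8) for $\bar F$, and use Lemma 3 together with $\mathrm{Re}\,y\ge\sigma|y|$. This gives
$$[\![D_j^2]\!]\le m\kappa_j^{-\sigma}/\sigma.\tag{10}$$
The definition of $t_j$ and the identity $\dot v=t_j\dot x+\dot t_jx$ imply
$$t_j\le t_{j-1}\le2t_j,\qquad\|v_{\mathcal S_j}\|^2\le\kappa_jt_j^2,\qquad\|\dot v_{\mathcal S_j}\|\le2D_j.\tag{11}$$
Also, at most $16\kappa_j$ coordinates of $v$ exceed $t_j/4$ in modulus, and $\mathcal S_{-1}$ contains every index.

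**Step 2: A system of cutoffs.** Let $\chi(u)=\min(1,\max(0,2u-1))$. Set $P_{-1}=0$ and $P_{d+1}=I$. For $v\ne0$, matrices $P_j=\mathrm{diag}(p_j)$, $0\le j\le d$, will be defined by
$$p_{jk}=\chi\!\left(\frac{|v_k|}{t_j}+\frac{|(G\Delta_jv)_k|}{10\,\varepsilon_jt_j}\right),\qquad\Delta_j=P_{j+1}-P_{j-1}.\tag{12}$$
Call a family $(p_j)$ *admissible* if each $p_j\in[0,1]^m$ has at most $17\kappa_j$ nonzero entries and equals $1$ outside $\mathcal S_j$. The admissible families form a nonempty compact set. The fixed matrices $P_{-1}$ and $P_{d+1}$ satisfy the same conditions.

For an admissible family, $\Delta_j$ has at most $43\kappa_j$ nonzero entries, all indexed by $\mathcal S_{j-1}$. Hence $\|\Delta_jv\|^2\le2\kappa_jt_j^2$ by (11). By (9), fewer than $\kappa_j$ entries of $G\Delta_jv$ exceed $2.5\,\varepsilon_jt_j$ in modulus. The right side of (12) vanishes unless one of its two summands exceeds $1/4$, so it is again admissible.

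Use the distance $\max_jt_j\|p_j-p_j'\|$. For two admissible families, $(P_{j\pm1}-P'_{j\pm1})v$ has at most $68\kappa_j$ nonzero entries and norm at most $t_{j\pm1}\|p_{j\pm1}-p'_{j\pm1}\|$. The two outputs of (12) at level $j$ differ in at most $34\kappa_j$ entries. Since $\chi$ is $2$-Lipschitz, (9) shows that (12) is a contraction with factor $0.4$. It therefore has a unique admissible solution $p(v)$.

For $v'$ near $v$, the difference $p_j(v)-p_j(v')$ vanishes where $|v_k|\ge2t_j(v)$. The same estimate then bounds the distance between $p(v)$ and $p(v')$ by $0.8$ times itself plus $O(\|v-v'\|)$, locally uniformly. Thus $p$ is locally Lipschitz. It is also invariant under positive scaling of $v$.

**Step 3: The test function.** Define
$$\Omega(v)=\sum_{j=-1}^d(P_{j+1}GP_j-P_jGP_{j+1}),\qquad F(v)=\Omega(v)v.$$
With $F(0)=0$, this map is Lipschitz. At $v=e_k$, the family $P_0=\dots=P_d=e_ke_k^\top$ is admissible and solves (12), because $t_0=1$, $|G_{lk}|\le\varepsilon_0$, and $\Delta_jv=0$ for $j\ge1$. Hence $F(e_k)=Ge_k$, and the left side of (8) equals $\mathrm{tr}(YG)=-bm$.

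Since $\Omega$ is skew-symmetric, $\dot v^\top\Omega\dot v=0$. Therefore
$$bm\le[\![\,|\dot v^\top\dot\Omega v|\,]\!],\qquad\dot\Omega=\sum_{j=0}^d(\Delta_jG\dot P_j-\dot P_jG\Delta_j).\tag{13}$$

**Step 4: Estimation.** Put $z_j=t_j\|\dot p_j\|$, with $z_{-1}=z_{d+1}=0$. These functions are bounded by Step 2. The vector $\dot p_j$ is supported on the at most $17\kappa_j$ indices with $0<p_{jk}<1$. There the argument of $\chi$ is below $1$, so $|v_k|<t_j$ and $|(G\Delta_jv)_k|<10\varepsilon_jt_j$. From (9) and (11),
$$|\dot v^\top\dot\Omega v|\le\sum_j\varepsilon_jz_j\big(\|\Delta_j\dot v\|+10\|\dot v_{\mathcal S_j}\|\big)\le22\sum_j\varepsilon_jz_jD_{j-1}.\tag{14}$$
Differentiating (12) on the same indices gives
$$\begin{aligned}z_j&\le2\Big(\|\dot v_{\mathcal S_j}\|+\sqrt{17\kappa_j}\,|\dot t_j|+\tfrac1{10}\big(\|\Delta_j\dot v\|+z_{j-1}+z_{j+1}\big)\Big)\\&\le13D_j+D_{j-1}+\tfrac15(z_{j-1}+z_{j+1}).\end{aligned}$$
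Take the norm $[\![(\cdot)^2]\!]^{1/2}$, multiply by $\kappa_j^{\sigma/2}$, and maximize over $j$. Since $(1+\sqrt2)/5<1/2$, the last term is absorbed into the left side. Then (10) yields
$$[\![z_j^2]\!]\le900\,m\kappa_j^{-\sigma}/\sigma.$$
By (10), (13), (14) and the Cauchy–Schwarz inequality, there is an absolute constant $C$ with
$$b\le\frac C\sigma\sum_{j=0}^d\varepsilon_j\kappa_j^{-\sigma}=\frac{CC_1}\sigma\,m^{-\sigma}\sum_{j=0}^d\Big(\frac{\kappa_j}m\Big)^{1/2-\sigma}\sqrt{\ln\frac{em}{\kappa_j}}.$$
If $Q>\sqrt3$, then $\sigma<1/2$ and the last sum is bounded independently of $m$. Otherwise each $\varepsilon_j\kappa_j^{-\sigma}$ is at most $C_1\sqrt{\ln(em)/m}$, and there are $d+1$ terms. ∎

Theorems 1 and 2 determine the exponent for every $Q$. In particular, some topology improves on the pairwise bound (1) by a power of $m$ if and only if $Q>\sqrt3$.

### D. The least sufficient quality factor

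The constant in Theorem 2 grows with $Q$. A different test function gives the sharp constant when $Q$ is proportional to $\ln m$.

*Theorem 3:* If $m\to\infty$ and $(\ln m)/Q\to\mu\in(0,\infty)$, then $\rho(m,Q)\to e^{-\mu}$. Consequently, for fixed $r\in(0,1)$, the infimum of the $Q$ for which $Q$-networks realize all symmetric $S$ with $\|S\|\le r$ is
$$(1+o(1))\,\frac{\ln m}{\ln(1/r)}.$$

*Proof of necessity:* Assume again that $m=2n$, and suppose that $S=rG$ is realized. Put
$$M=n/\ln^2n,\qquad\varepsilon=C_0\sqrt{M\ln(en/M)/n},\qquad2\kappa^{1+\sigma}=M.$$
Then $\varepsilon\to0$ and $\sigma\ln\kappa\to\mu$. For large $n$, Lemma 4 also gives $|U_{lk}|\le M^{-1/2}$. Apply Lemma 3 on $\mathbb C^n$ with
$$\Phi(x)=(\varepsilon-1)x+\varphi_q(x)+U^\top\varphi_{q'}(Ux).$$
Its hypotheses hold because
$$\mathcal N(x)=\varepsilon\|x\|^2+\sum_k\min(|x_k|^2,|x_k|^q)+\sum_l\big(|(Ux)_l|^{q'}-|(Ux)_l|^2\big)_+.$$

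When $\mathcal N(x)=\kappa$, one has $\|x\|^2\le\kappa+\kappa^{2/q}\le M$. Hence the sets $\mathcal I=\{k:|x_k|>1\}$ and $\mathcal J=\{l:|(Ux)_l|>1\}$ have at most $M$ elements each. Two orthogonal projections satisfy $\|\Pi_1+\Pi_2\|\le1+\|\Pi_1\Pi_2\|$, so Lemma 4 gives
$$(1+\varepsilon)\|\dot x\|^2-\|\dot x_{\mathcal I}\|^2-\|(U\dot x)_{\mathcal J}\|^2\ge0.$$
The quantity $\langle\dot x,\dot\Phi\rangle$ is the sum of this expression and terms covered by Lemma 3(i). Thus $\mathrm{Re}(y_e\langle\dot v,\dot F\rangle)\ge0$ on every branch.

Send a unit incident wave into each of the first $n$ ports in turn. With $u_l=U^\top e_l$, the terminal data are
$$v^{(k)}=J^{(k)}=e_k,\qquad v^{(n+l)}=-J^{(n+l)}=ru_l.$$
Applying (8) to $\bar F$ yields
$$r^2\sum_l\kappa\,t(u_l)^2\le\sum_k\kappa\,t(e_k)^2.$$

For $v=e_k$, the bound on the entries of $U$ makes $\mathcal J$ empty. Hence $\kappa t^2=\varepsilon+\min(1,t^{2-q})\le2$, and so $\kappa t^2\le\varepsilon+(2/\kappa)^{\sigma/(1+\sigma)}$. For $v=u_l$, the set $\mathcal I$ is empty. Hence $\kappa\ge t^{-q'}$, and so $\kappa t^2\ge\kappa^\sigma$. Therefore
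$$r^2\le\kappa^{-\sigma}\big(\varepsilon+(2/\kappa)^{\sigma/(1+\sigma)}\big)\longrightarrow e^{-2\mu}.$$

*Proof of sufficiency:* Theorem 1 gives $\rho\ge(1-o(1))m^{-\sigma}\to e^{-\mu}$. The final assertion follows because $\rho$ is nondecreasing in $Q$. ∎

*Remark 1:* The scope of these results is as follows:

- They concern the realization of an entire matrix $Y$, which is the synthesis step of [1]. A particular circuit with a single source may meet its specifications with another matrix that is easier to build.
- The impossibility proofs use the common ground. Floating ports and mutual inductances are not covered.
- The networks of Theorem 1 are finite, but they come from discretizing a space of dimension $2m$. No polynomial bound on their size is claimed.

## IV. ILLUSTRATIVE EXAMPLE

Let $m$ be a power of two, and let $H_m$ be a symmetric orthogonal matrix with entries $\pm1/\sqrt m$. Consider $Y=I+ibH_m$, where $b=2r/(1+r^2)$ and $r\in(0,1)$ is fixed.

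Suppose first that $Y$ is built from shunts and one subnetwork for each pair of terminals, which is the pattern of the lossless construction in [2]. Each subnetwork has an admittance $Y'$ with $\pm\mathrm{Im}\,Y'\preceq Q\,\mathrm{Re}\,Y'$. Testing with the vectors $(1,\pm1)$ gives $2|\mathrm{Im}\,Y'_{12}|\le Q\,\mathrm{tr}\,\mathrm{Re}\,Y'$. Summing over the pairs shows that
$$Q\ge b\,(m-1)/\sqrt m.$$
In contrast, Lemma 1 and Theorem 3 show that $Q=(1+o(1))\ln m/\ln(1/r)$ suffices for this matrix and for every other member of $\mathcal B(1,b)$. In the regime of Theorem 3, the worst-case attenuation of an optimal realization is asymptotically $8.69(\ln m)/Q$ decibels, or about $6/Q$ decibels per doubling of the number of ports.

## V. CONCLUSIONS

This paper determines how the realizable part of the reciprocal passive set shrinks when grounded, transformerless networks are built at one frequency from components of bounded quality factor. The realizable radius decays with the exponent $\min\{1/2,\,1/\sqrt{1+Q^2}\}$. Keeping it constant requires a quality factor logarithmic in the number of ports, with an explicit leading constant. It remains open whether the same exponent can be reached with polynomially many components, and a logarithmic gap remains for $Q\le\sqrt3$.

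## APPENDIX

*Proof of Lemma 1:* The condition $\|S\|\le r$ is equivalent to $(I-Y)^*(I-Y)\preceq r^2(I+Y)^*(I+Y)$. Completing the square gives the ball in (i). The formula for $\beta$ follows because $\mathcal Y(m,Q)$ is a cone of passive matrices.

For (ii), suppose that a point of $\mathcal B(y,R-R')$ lies outside the closure of the cone. Moving it by $R'$ away from a separating hyperplane gives a point of $\mathcal B(y,R)$ at distance greater than $R'$, a contradiction. Thus $\mathcal B(y,R-R')$ lies in the closure. Add the shunt $|\mathrm{Im}\,y|/Q-i\,\mathrm{Im}\,y$ at every terminal to make its center real. The claim follows because a finite-dimensional convex set contains the interior of its closure. ∎

*Proof of Lemma 2:* The entries $Y_{12}$ of the matrices in $\mathcal Y(2,Q)$ form a nonzero convex cone in $\mathbb C$. Given such a network and nonzero $y,z\in\Sigma$, make terminal 2 internal. Connect it to the ground through $Mz$ and to a new terminal through $y$. The new off-diagonal entry is $Y_{12}\,y/(Y_{22}+y+Mz)$.

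Scaling by $M$ and letting $M\to\infty$ shows that the closure of the cone is invariant under multiplication by $y/z$, and hence under all rotations. Being convex and dense, the cone is $\mathbb C$. Choose networks with $Y_{12}=\pm1,\pm i$, and add shunts to give them a common large real diagonal. Nonnegative combinations and resistive shunts prove the first claim. For $Q\ge1$, one may take $A(Q)=A(1)$.

For $w=ib$, join the terminals by $y=|b|/Q-ib$, and shunt each by $\bar y$. In parallel, add the network from the first claim with off-diagonal entry $|b|/Q$. The result has off-diagonal entry $ib$ and diagonal entries $\alpha|b|$. Resistive shunts give any larger $a$. ∎

*Proof of Lemma 3:* The function $\varphi_p(z)-z$ vanishes where $|z|\le1$, so its derivative vanishes almost everywhere on that set. Where $|z|>1$, write $\dot z/z=a+ib$. Then
$$\langle\dot z,\dot\varphi_p\rangle=|z|^p\big[(p-1)a^2+b^2+i(p-2)ab\big].$$
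The modulus of the imaginary part is at most $|p-2|/(2\sqrt{p-1})=1/Q$ times the real part. This proves (i).

For (ii), the growth condition shows that $t$ exists and is unique. It also shows that a small relative change in $\mathcal N$ changes $t$ by at most a comparable relative amount. Hence $t$ and $F$ are locally Lipschitz away from $0$, and positive homogeneity makes them Lipschitz. The first identity is the definition of $t$. For the second, expand $\langle\dot tx+t\dot x,\ \dot t\Phi+t\dot\Phi\rangle$. The mixed terms sum to $t\dot t\,\frac d{ds}\mathcal N(x)=0$. ∎

*Proof of Lemma 4:* This is the standard net argument, as in [12]. It suffices to treat integer $M$. For a Haar-distributed $U$ and fixed real unit vectors $x,y$, the spherical cap bound gives $\Pr(|y^\top Ux|>\tau)\le2e^{-n\tau^2/2}$.

There are at most $(en/M)^{2M}$ submatrices of size $M\times M$. The norm of each is at most twice the maximum of its bilinear form over two $1/4$-nets, each having at most $9^M$ points. With $\tau^2=17M\ln(en/M)/n$, the probability that one of these norms exceeds $2\tau$ is at most $2e^{-2M}$. The sum over $M\ge1$ is less than $1$, so a suitable $U$ exists. ∎
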